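# An Exponential Lower Bound on Training Time for Overparameterized Learning Under Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mor and Carmon (2025) tune margin adjustment and logit adjustment for an imbalanced Gaussian mixture in dimension $d$, assuming that gradient descent runs forever. We show that, with a learned bias and a small constant step size, these tunings take $\exp(\Theta(\sqrt d))$ steps to generalize. The training set is fit after $O(1)$ steps, yet during the delay some class has test error near 1. Retuning the margins leaves an exponential delay: under any margins, generalization that survives one further halving of a small training loss takes $\exp(\Omega(d^{1/4}))$ steps, and this is tight. We characterize the class weights and logit offsets that remove the delay, and give a weighting whose training time does not depend on $d$.

## 1 Introduction

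Losses for imbalanced data are often compared through their implicit bias. On separable data, gradient descent converges in direction to the solution of a margin problem (Soudry et al., 2018), and one studies the test error of that solution. Class weights and additive logit offsets do not change this limit, whereas class-dependent margins do (Kini et al., 2021).

Mor and Carmon (2025) carry out such a comparison in a high-dimensional Gaussian mixture. They find that cross-entropy with a learned bias has worst-class error 1, and they derive tunings of margin adjustment (MA) and post-hoc logit adjustment (LA) that correct this failure. Their analysis describes the limit of training. They leave shorter training, early stopping and regularization open.

We ask how far their conclusions extend to finite training. Slow convergence in direction does not answer this question, since a predictor may generalize long before its direction settles (Shamir, 2021).

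**Our contribution.** We determine the training time in this model, for any number of classes and for the actual random training set. The step counts below assume a learned bias and a small constant step size.

1. Tuned MA needs $\exp(\Theta(\sqrt d))$ steps. Earlier iterates have worst-class error near 1, even on instances where the limit has error near 0. Weight decay must be exponentially small to act like the limit.
2. Our main lower bound covers all margins simultaneously, including margins chosen from the data and the training budget. Nontrivial accuracy at two small losses $L$ and $L/2$ requires $\exp(\Omega(d^{1/4}))$ steps. An explicit tuning attains this exponent.
3. With three or more distinct class sizes, tuned LA also needs $\exp(\Theta(\sqrt d))$ steps, even if its strength is reoptimized at every step.
4. One explicit vector decides whether given class weights and logit offsets reduce the training time to a polynomial in $d$. Weighting each class by the inverse square of its size reduces it to a constant.

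**Paper organization.** Section 2 defines the setting. Section 3 approximates the predictor reached in finite time, and Section 4 gives the lower and upper bounds. Section 5 discusses earlier work and limitations. All proofs appear in the appendix.

## 2 Preliminaries

**Notation.** We write $w_y$ for column $y$ of $W$ and use brackets for vector entries, as in $b_{[y]}$. The standard basis of $\mathbb R^c$ is $\mathbf e_1,\dots,\mathbf e_c$, and $\Pi=I-\mathbf 1\mathbf 1^\top/c$. The Gaussian tail function is $Q$. Unmarked matrix norms are operator norms.

### 2.1 Data model and error metrics

We use the model of Mor and Carmon (2025). There are $c\ge2$ classes with orthogonal means, and
$$x\mid y\sim\mathcal N(\mu_y,I_d/d),\qquad \|\mu_y\|^2=s_y/\sqrt d .$$
The training set $\{(x_i,y_i)\}_{i\le N}$ contains $N_y\ge1$ independent examples of class $y$. The numbers $N_y$ and $s_y$ stay fixed as $d$ grows.

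A predictor $\theta=(W,b)$ outputs $\arg\max_y\{w_y^\top x+b_{[y]}\}$. Its test error on class $y$ is $\mathrm{Err}_y(\theta)$, and $\mathrm{Err}_{\rm wc}=\max_y\mathrm{Err}_y$. Fix $\epsilon\in(0,1/2)$. We call $\theta$ **nontrivial** if $\mathrm{Err}_{\rm wc}(\theta)\le1-\epsilon$.

Let $K_{ij}=\langle x_i,x_j\rangle$. The entries of $K-I$ and the products $\langle x_i,\mu_y\rangle$ have second moments $O(1/d)$. By Markov's inequality, there is a $B$ independent of $d$ such that
$$\|K-I\|\le B/\sqrt d\quad\text{and}\quad\max_{i,y}|\langle x_i,\mu_y\rangle|\le B/\sqrt d\tag{1}$$
with probability at least $1-\epsilon$.

### 2.2 Learning methods

**Losses.** Given margins $\delta_y>0$, weights $\omega_y>0$ and offsets $\psi_{yk}\in\mathbb R$, let
$$\ell(z;y)=\omega_y\log\Big(1+\sum_{k\ne y}e^{\psi_{yk}+(z_{[k]}-z_{[y]})/\delta_y}\Big),\qquad \mathcal L(\theta)=\frac1N\sum_i\ell(W^\top x_i+b;y_i).\tag{2}$$
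The plain MA loss has $\omega=\mathbf 1$ and $\psi=0$. Cross-entropy has $\delta=\mathbf 1$ as well.

**Margin problems and their tuning.** Fix $\rho\in(0,\infty)$ and let $\|\theta\|^2=\|W\|_F^2+\rho\|b\|^2$. The MA predictor is
$$\theta^{\rm ma}(\delta)=\arg\min\|\theta\|\quad\text{subject to}\quad (w_{y_i}-w_k)^\top x_i+b_{[y_i]}-b_{[k]}\ge\delta_{y_i}\ \text{ for all } i \text{ and } k\ne y_i.\tag{3}$$
With $\xi_y=\|\mu_y\|^2+1/N_y$ and $M=\sum_y1/\xi_y$, the tunings of Mor and Carmon are
$$\delta^\star_y=\frac{\xi_y}{1+\|\mu_y\|^2(M+\rho)/2},\qquad \iota^*_y=\frac{2+\|\mu_y\|^2(M-1/\xi_y+\rho)}{2\xi_y(M+\rho)}.$$
Tuned MA is $\theta^\star=(W^\star,b^\star)=\theta^{\rm ma}(\delta^\star)$. Tuned LA, denoted $\theta^{\rm la}$, subtracts $\iota^*$ from the bias of $\theta^{\rm ma}(\mathbf 1)$. Writing $\bar N=N+\rho$, we have
$$N_y\delta_y^\star=1+\frac{(N_y-\bar N/2)s_y}{\sqrt d}+O(1/d),\qquad \iota_y^*=\frac{N_y}{\bar N}+O(d^{-1/2}).\tag{4}$$

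**Training.** A *run* starts at $\theta_0=0$ and takes gradient steps in the norm above:
$$W_{t+1}=W_t-\eta_t\nabla_W\mathcal L(\theta_t),\qquad b_{t+1}=b_t-\frac{\eta_t}{\rho}\nabla_b\mathcal L(\theta_t).$$
Thus $\rho$ is the ratio of the two learning rates, and $\rho=1$ is ordinary gradient descent. (Mor and Carmon write $\rho$ as the square of this ratio; the ratio itself matches the norm in (3).) We measure progress by
$$L_t=\mathcal L(\theta_t),\qquad\Lambda_t=\log(L_0/L_t).$$

We allow any positive steps with $\eta_tL_t\le\eta_*\min_y\delta_y^2$, where $\eta_*$ is a small constant. This includes normalized steps $\eta_t\propto1/L_t$. The steps are *bounded* if $\eta_tL_0\le\eta_*\min_y\delta_y^2$, as holds for any small constant step size.

With bounded steps we also allow stochastic gradient descent without replacement. One iteration is then a pass that applies the update to each summand of $\mathcal L$ in turn, in any order.

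**Constants.** The *instance* consists of $c,N_y,s_y,\rho,\omega,\psi$. The positive constants $\eta_*,\Lambda_*,\kappa$ depend only on the instance. The constant $C$, and those hidden by $O$ and $\asymp$, may also depend on $\epsilon$. None depends on $d$, $\delta$, $t$ or the run. Unless a probability is stated, our results hold deterministically on the event (1), for all sufficiently large $d$.

## 3 Finite-time approximation

Define the **tilt** of the loss (2) by
$$h=-\Pi D,\qquad D_{[k]}=\sum_{y\ne k}\big(\log(\omega_yN_y^2)+\psi_{yk}\big).\tag{5}$$
For the plain MA loss, $h=2\,\Pi(\log N_y)_y$. This vector is nonzero whenever the classes are imbalanced. Stopping in finite time adds a multiple of it to the bias.

**Theorem 3.1.** *Every run with $\delta=\delta^\star$ satisfies $e^{\Lambda_t}-1\asymp\sum_{j<t}\eta_j$. For all $t\ge1$ and all $y$,*
$$\Big|\mathrm{Err}_y(\theta_t)-\mathrm{Err}_y\Big(W^\star,\;b^\star+\frac{h}{\bar N\Lambda_t}\Big)\Big|\le C\Big(\frac1{\Lambda_t}+\sqrt d\,e^{-\kappa\Lambda_t}\Big).$$

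**The failure mechanism.** At $\delta^\star$, the normalized constraints of a class-$y$ example have dual multipliers close to $1/(cN_y^2)$. The gradient points along $\theta^\star$ only when the per-example losses have these proportions. Under the plain MA loss, class $y$ therefore acquires an extra normalized margin of $2\log N_y$. This acts as a logit adjustment in favor of the large classes.

The adjustment has relative size $1/\Lambda_t$, which is negligible on the training set. Test scores, however, are smaller than training scores by a factor of order $\sqrt d$. For $\log d\ll\Lambda_t\ll\sqrt d$, Theorem 3.1 therefore shows that every class of less than maximal size has error tending to 1.

The limit itself can be as accurate as desired. Mor and Carmon show this for an approximation of $\theta^\star$. We need the following crude version for $\theta^\star$ itself.

**Proposition 3.2.** *There is an $s_0$, depending only on the class sizes, $\rho$ and $\epsilon$, with the following property. If $\min_ys_y\ge s_0$ and $d$ is large, then $\mathrm{Err}_{\rm wc}(\theta^\star)\le\epsilon$ with probability at least $1-\epsilon$.*

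## 4 Training time of class balancing interventions

### 4.1 Margin adjustment

One might try to cancel the tilt by changing the margins. Our main result shows that any such cancellation holds only in a narrow range of losses.

**Theorem 4.1.** *Suppose $h\ne0$. Take any $\delta\in(0,\infty)^c$ and any run, and suppose $\theta_t$ is nontrivial with $\Lambda_t\ge\Lambda_*$.*

*(a) Every later nontrivial iterate $\theta_{t'}$ satisfies*
$$\frac1{\Lambda_t}-\frac1{\Lambda_{t'}}\le\frac C{\sqrt d}.$$
*In particular, if such an iterate has $L_{t'}\le L_t/2$, then $\Lambda_t\ge d^{1/4}/C$.*

*(b) If $\theta^{\rm ma}(\delta)$ is nontrivial, or if $\delta=\delta^\star$, then $\Lambda_t\ge\sqrt d/C$.*

*Moreover, $t\ge e^{\Lambda_t}/C$ for bounded steps, and $t\ge\Lambda_t/C$ for every run.*

Because the statement is deterministic on (1), the margins and step sizes may depend on the data. Both parts are tight.

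**Theorem 4.2.** *(a) If $\delta=\delta^\star$, then $|\mathrm{Err}_y(\theta_t)-\mathrm{Err}_y(\theta^\star)|\le C\sqrt d/\Lambda_t$.*

*(b) Let $\bar\Lambda\ge C$ and $\delta_y=\delta_y^\star(1-h_{[y]}/\bar\Lambda)$. Whenever $\Lambda_t\ge\bar\Lambda$,*
$$|\mathrm{Err}_y(\theta_t)-\mathrm{Err}_y(\theta^\star)|\le C\Big[\sqrt d\Big(\frac1{\bar\Lambda}-\frac1{\Lambda_t}\Big)+\frac{\sqrt d}{\bar\Lambda^2}+\frac1{\bar\Lambda}\Big].$$

Take $\bar\Lambda$ to be a large multiple of $d^{1/4}$ in part (b). The errors then stay within $\epsilon$ of those of $\theta^\star$ throughout $\bar\Lambda\le\Lambda_t\le\bar\Lambda+3$, a range in which the loss more than halves. By Theorem 4.1(b), the limit for these same margins has worst-class error above $1-\epsilon$. Margins that work this early must fail after further training.

**Early stopping and regularization.** For the tuning $\delta^\star$, the iterates that precede $\Lambda_*$ fail too.

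**Corollary 4.3.** *Suppose the classes are imbalanced. Run full-batch gradient descent on the plain MA loss with $\delta^\star$ and a fixed step size $\eta<\eta_*/(L_0\max_yN_y^2)$. For all but countably many $\eta$, and every $T_d=\exp(o(\sqrt d))$,*
$$\min_{1\le t\le T_d}\mathrm{Err}_{\rm wc}(\theta_t)\to1\quad\text{in probability as } d\to\infty.$$

**Proposition 4.4.** *Suppose $h\ne0$ and $\delta=\delta^\star$. If $e^{-\sqrt d/C}\le\nu\le1/C$, then the minimizer of $\mathcal L(\theta)+\frac\nu2\|\theta\|^2$ has worst-class error above $1-\epsilon$.*

### 4.2 Logit adjustment

LA is applied after training, so its strength can be chosen separately for every iterate. This freedom does not avoid the delay.

**Theorem 4.5.** *Suppose there are at least three distinct class sizes. Every run on cross-entropy satisfies $e^{\Lambda_t}-1\asymp\sum_{j<t}\eta_j$, and the following hold.*

*(a) If $\Lambda_t\ge\Lambda_*$ and $(W_t,b_t-\tau\iota^*)$ is nontrivial for some $\tau\in\mathbb R$, then $\Lambda_t\ge\sqrt d/C$. The same holds with $(N_y)_y$ in place of $\iota^*$.*

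*(b) Each class error of $(W_t,b_t-\Lambda_t\iota^*)$ is within $C\sqrt d/\Lambda_t$ of that of $\theta^{\rm la}$.*

### 4.3 Class weights and logit offsets

Weights and offsets do not appear in (3), but they determine how long it takes to reach the test error of its solution.

**Theorem 4.6.** *Run full-batch gradient descent with $\delta^\star$ and a fixed small step size, on which the constants below may depend. Suppose $\mathrm{Err}_{\rm wc}(\theta^\star)\le1-2\epsilon$. Let $T$ be the first time from which all class errors stay within $\epsilon$ of those of $\theta^\star$.*

*(a) If $h\ne0$, then $\log T\asymp\sqrt d$.*

*(b) If $h=0$, then $T\le d^C$.*

*(c) If $\omega_y=N_y^{-2}$ and $\psi=0$, then $|\mathrm{Err}_y(\theta_t)-\mathrm{Err}_y(\theta^\star)|\le C/\Lambda_t$ for all $t\ge1$. Hence $T\le C$.*

For the usual families $\omega_y=N_y^{-\alpha}$ and $\psi_{yk}=\tau\log(N_k/N_y)$, equation (5) gives
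$$h=(2-\alpha-c\tau)\,\Pi(\log N_y)_y .$$
On imbalanced data, the training time is therefore polynomial exactly when
$$\alpha+c\tau=2 .$$
Inverse-frequency weights, $(\alpha,\tau)=(1,0)$, only halve the tilt. The offsets of Menon et al. (2021), $(\alpha,\tau)=(0,1)$, remove it only when there are two classes.

## 5 Discussion

**Convergence to the implicit bias.** Soudry et al. (2018) show that gradient descent equals the maximum margin solution times $\log t$ plus a residual. They identify the limit of the residual when the support vectors span the data, and obtain the rate $1/\log t$ for the direction. Nacson et al. (2019) and Ji and Telgarsky (2021) analyze normalized steps.

Lemma B.3 adapts the residual argument of Soudry et al. so that it is uniform in the dimension, margins and step sizes. The comparison of norm and loss in Lemma B.1 is also standard; see Lyu and Li (2020). Wang et al. (2021) give conditions under which all multiclass constraints are active, a property we also use.

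**Delayed generalization.** The closest mechanism is that of Vedantam et al. (2026). For binary classification with a maximum margin separator through the origin, they show that the learned bias converges to a value set by the support vectors, and that the residual converges at a polynomial rate. For a test distribution concentrated near the margin, they deduce a delay exponential in the limiting bias.

In the present model that bias stays bounded as $d$ grows, so a bound of this form does not grow with $d$. Our bounds grow with the dimension, use the training class distributions at test time, hold over all margins, and have matching upper bounds. Related delays arise for spurious features (Nagarajan et al., 2021) and near the threshold of separability (Beck et al., 2025).

**Losses for imbalanced data.** Kini et al. (2021) observe that multiplicative adjustments initially push against the minority class, and show experimentally that additive adjustments speed up training. Theorem 4.6 shows that the harm can last exponentially long, and identifies the adjustments that remove it. Zhao and Thrampoulidis (2026) explain the early benefit of reweighting in an unconstrained features model. Wang et al. (2022) use powers of importance weights with polynomially tailed losses, where weights do change the limit. The choice $\omega_y\approx\delta_y^2$ resembles the squared-temperature factor in distillation (Hinton et al., 2015).

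**Limitations and future work.** The class sizes and $\rho$ are fixed, and we do not track their effect on $C$. The leading term suggests that the delay matters at moderate dimension. Consider the instance of Mor and Carmon with $d=10^5$, sizes $(5,50,100,200)$ and $s_y=0.5$, and take $\rho=1$. The tilt moves the boundary between the smallest and largest classes by about $14.5/\Lambda_t$ standard deviations, while their predicted distance to that boundary is about $1.1$. This calculation is an illustration, and we have run no experiments. Their linear experiments do not test the effect, since they either solve (3) directly or train without a bias.

Our lower bounds concern the stated training methods and do not imply computational hardness. They do not cover a frozen bias, an unrestricted post-hoc bias vector, or barely trained predictors with general margins. The optimal degree in Theorem 4.6(b), and the case of class sizes that grow with $d$, remain open.

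## References

- A. Beck, N. Levi, Y. Bar-Sinai. Grokking at the edge of linear separability. ICML, 2025.
- G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.
- G. R. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. NeurIPS, 2021.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- A. K. Menon, S. Jayasumana, A. S. Rawat, H. Jain, A. Veit, S. Kumar. Long-tail learning via logit adjustment. ICLR, 2021.
- E. Mor, Y. Carmon. An analytical model for overparameterized learning under class imbalance. TMLR, 2025. arXiv:2503.05289.
- M. S. Nacson, J. Lee, S. Gunasekar, P. Savarese, N. Srebro, D. Soudry. Convergence of gradient descent on separable data. AISTATS, 2019.
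- V. Nagarajan, A. Andreassen, B. Neyshabur. Understanding the failure modes of out-of-distribution generalization. ICLR, 2021.
- O. Shamir. Gradient methods never overfit on separable data. JMLR, 2021.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- A. Vedantam, N. Das, C. Lakshminarayanan. On the dynamics of delayed generalization in linear models. arXiv:2602.08302, 2026.
- K. Wang, V. Muthukumar, C. Thrampoulidis. Benign overfitting in multiclass classification: all roads lead to interpolation. NeurIPS, 2021.
- K. A. Wang, N. Chatterji, S. Haque, T. Hashimoto. Is importance weighting incompatible with interpolating classifiers? ICLR, 2022.
- Y. Zhao, C. Thrampoulidis. Why loss re-weighting works if you stop early: training dynamics of unconstrained features. arXiv:2601.12011, 2026.

# Appendix

Sections A.1 and B use only that $\|K-I\|$ is below a small constant, at most $1/2$. Their constants do not depend on $\epsilon$, and they remain valid when $\eta_*$ is decreased.

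## A Predictors in the span of the data

### A.1 Margins and biases

Index the constraints of (3) by pairs $p=(i,k)$ with $k\ne y_i$. In the inner product of $\|\theta\|$, constraint $p$ reads $\langle v_p,\theta\rangle\ge\delta_{y_i}$, where
$$v_p=\big(x_i(\mathbf e_{y_i}-\mathbf e_k)^\top,\ (\mathbf e_{y_i}-\mathbf e_k)/\rho\big).$$
All iterates lie in $\mathcal S=\mathrm{span}\{v_p\}$. The elements of $\mathcal S$ have the form
$$W=\sum_ix_i\beta_i^\top,\qquad\rho b=\sum_i\beta_i,\qquad\beta_i\perp\mathbf 1,$$
and the coefficient of $v_{(i,k)}$ is $-\beta_{i[k]}$. Since $\|W\|_F^2\ge\frac12\sum_i\|\beta_i\|^2$, the Gram matrix $G$ of the $v_p$ has eigenvalues in $[1/2,C]$.

Hence each vector $q$ determines a unique $R(q)\in\mathcal S$ with $\langle v_p,R(q)\rangle=q_p$ for all $p$. The map $R$ is linear, and $\|R(q)\|\asymp\|q\|$.

Let $q_i\in\mathbb R^c$ have entries $q_{(i,k)}$, with $0$ in position $y_i$. The logits of $R(q)$ sum to zero, so at $x_i$ they equal $-\Pi q_i$. This identity and its sum over $i$ read
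$$\sum_jK_{ij}\beta_j+b=-\Pi q_i,\qquad \bar Nb=-\Pi\sum_iq_i-\sum_{i,j}(K-I)_{ij}\beta_j.\tag{6}$$

Let $\Delta$ be the diagonal matrix with entry $\delta_{y_i}$ at $(i,k)$. Define
$$A=\Delta^{-1}G\Delta^{-1},\qquad\lambda=A^{-1}\mathbf 1,\qquad\delta^\circ=(1/N_y)_y.$$
Call $(\delta,K)$ **regular** if it is within distance $r_0$ of $(\delta^\circ,I)$ or $(\mathbf 1,I)$, where $r_0$ is a small constant.

**Lemma A.1.** *At $(\delta^\circ,I)$ we have $\lambda_{(i,k)}=1/(cN_{y_i}^2)$. At $(\mathbf 1,I)$ we have $\lambda_{(i,k)}=(N_k+\rho/c)/\bar N$. For regular pairs:*

- *the entries of $\lambda$ and the eigenvalues of $A$ lie in $[1/C,C]$;*
- *$\theta^{\rm ma}(\delta)=R(\Delta\mathbf 1)$;*
- *$\|W^{\rm ma}a\|\ge\|a\|/C$ for all $a\perp\mathbf 1$.*

*Proof.* We have $R(\Delta\mathbf 1)=\sum_p\lambda_pv_p/\delta_{y_i}$, so $\lambda_{(i,k)}=-\delta_{y_i}\beta_{i[k]}$. For $q=\Delta\mathbf 1$, the logits are $-\Pi q_i=\delta_{y_i}\Pi\mathbf e_{y_i}$. At $K=I$, equation (6) gives
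$$b=\Pi(N_y\delta_y)_y/\bar N,\qquad\lambda_{(i,k)}=\delta_{y_i}(\delta_{y_i}/c+b_{[k]}).$$
This yields the two stated values, which are positive. Continuity gives the bounds on $\lambda$ and $A$. Since $\lambda>0$, the predictor $R(\Delta\mathbf 1)$ satisfies the KKT conditions of (3).

Finally, $\langle W^{\rm ma}a,x_i-x_j\rangle=\delta_{y_i}a_{[y_i]}-\delta_{y_j}a_{[y_j]}$. Choosing $y_i$ and $y_j$ at the largest and smallest entries of $a$ makes this at least $\|a\|/C$. ∎

On the event (1), equations (4) and (6) give
$$\|b^\star\|\le C/\sqrt d.\tag{7}$$

### A.2 Test errors

**Lemma A.2.** *Let the columns of $W$ lie in the span of the training inputs.*

*(a) If $(W,b)$ is nontrivial, then $\|\Pi b\|\le C\|W\|_F/\sqrt d$.*

*(b) Let $W'=W^{\rm ma}(\delta)$ for a regular pair. For all $b,b'$ and $y$,*
$$|\mathrm{Err}_y(W,b)-\mathrm{Err}_y(W',b')|\le C\big(\|W-W'\|_F+\sqrt d\,\|b-b'\|\big).$$

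*Proof.* By (1), each $w$ in the span satisfies $|\langle w,\mu_y\rangle|\le C\|w\|/\sqrt d$.

(a) For $w=w_y-w_k\ne0$,
$$1-\epsilon\ge\mathrm{Err}_y\ge Q\Big(\sqrt d\,\frac{\langle w,\mu_y\rangle+b_{[y]}-b_{[k]}}{\|w\|}\Big).$$
Hence $b_{[k]}-b_{[y]}\le C\|w\|/\sqrt d$. If $w=0$, the same bound holds because $b_{[k]}>b_{[y]}$ would give error 1. Apply this to all $y,k$.

(b) Let $\chi$ be the expression in parentheses. We may assume that $\chi$ is below a small constant. The class-$y$ error is the probability that the Gaussian vector
$$\sqrt d\,\big((w_y-w_k)^\top x+b_{[y]}-b_{[k]}\big)_{k\ne y}$$
has a negative entry. Its covariance is the Gram matrix of the vectors $w_y-w_k$. For $W'$, this matrix is at least $I/C$ by Lemma A.1.

The means and covariances for the two predictors differ by $O(\chi)$. The KL divergence between the two Gaussians is therefore $O(\chi^2)$, and Pinsker's inequality completes the proof. ∎

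**Proof of Proposition 3.2.** Write $x_i=\mu_{y_i}+n_i$ and $F_{ij}=\sqrt d(\langle n_i,n_j\rangle-I_{ij})$. Then $\mathbb EF_{ij}^2\le2$, and
$$\sqrt d(K-I)_{ij}=s_{y_i}\mathbb 1\{y_i=y_j\}+F_{ij}+o_P(1).$$
By (6) and (7), the coefficients of $\theta^\star$ are $\beta_i=\Pi\mathbf e_{y_i}/N_{y_i}+o_P(1)$. Substituting these and (4) into the second identity of (6) gives
$$\sqrt d\,b^\star=-\tfrac12\Pi(s_y)_y+O(\|F\|)+o_P(1),$$
with an implied constant independent of the signals. Consequently,
$$\sqrt d\,\big(\langle w^\star_y-w^\star_k,\mu_y\rangle+b^\star_{[y]}-b^\star_{[k]}\big)=\tfrac12(s_y+s_k)+O(\|F\|)+o_P(1).$$
Also $\|w_y^\star-w_k^\star\|^2\to1/N_y+1/N_k\le2$ in probability. Bound $\|F\|$ by Markov's inequality and take $s_0$ large. Every pairwise error is then at most $\epsilon/c$, with probability at least $1-\epsilon$. ∎

## B Training dynamics

### B.1 Arbitrary margins

Let $m_p=\langle v_p,\theta\rangle/\delta_{y_i}$ be the normalized margins, and let $L=\mathcal L(\theta)$. For $p=(i,k)$, define
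$$a_p=\frac{\omega_{y_i}e^{\psi_{y_ik}}}N,\qquad\tilde g_p=a_pe^{-m_p},\qquad Z_i=\sum_{k\ne y_i}e^{\psi_{y_ik}-m_{(i,k)}},\qquad g_p=-\frac{\partial\mathcal L}{\partial m_p}=\frac{\tilde g_p}{1+Z_i}.$$
Each $\log g_p$ is 2-Lipschitz in $\|m\|_\infty$. If $L\le L_0$, then $Z_i\le CL$, so
$$L\le\|\tilde g\|_1\le CL,\qquad\frac L{1+CL}\le\|g\|_1\le L,\qquad\|g-\tilde g\|\le CL^2.\tag{8}$$

While $L_t\le L_0$, an iteration has the form
$$\theta_{t+1}=\theta_t+\eta_t\sum_p\frac{\hat g_pv_p}{\delta_{y_i}},\qquad m_{t+1}=m_t+\eta_tA\hat g,\qquad\hat g_p=(1+O(\eta_*L_t))g_p.\tag{9}$$
For full-batch steps, $\hat g=g$.

For a stochastic pass, $\hat g_{(i,k)}$ is the value of $g_{(i,k)}$ when example $i$ is visited. As long as $m$ has moved by at most 1, these values are at most $e^2g_{(i,k)}$. The total movement through the next update is then at most $e^2\eta_t\|A\|L_t\le C\eta_*L_t\le1$. Induction over the pass and the Lipschitz bound give (9).

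**Lemma B.1.** *For every $\delta$ and every run, $L_t/2\le L_{t+1}\le L_t$ and*
$$L_t-L_{t+1}=(1+O(\eta_*))\,\eta_t\|\nabla\mathcal L(\theta_t)\|^2.$$
*Moreover, all entries of $m_t$ are at least $\Lambda_t-C$, and*
$$\|\theta_t\|\le(1+C\eta_*)(\Lambda_t+C)\|\theta^{\rm ma}(\delta)\|.$$

*Proof.* Assume inductively that $L_t\le L_0$. Since $G$ is well conditioned, (9) shows that $\theta_{t+1}-\theta_t$ equals $-\eta_t\nabla\mathcal L$ up to relative error $O(\eta_*)$. Also,
$$\|m_{t+1}-m_t\|\le C\|\theta_{t+1}-\theta_t\|/\min_y\delta_y\le C\eta_*.$$
Along this step, the Hessian of $\mathcal L$ in $m$ has norm at most $CL_t$. The second-order Taylor term is therefore at most
$$CL_t\|\theta_{t+1}-\theta_t\|^2/\min_y\delta_y^2\le C\eta_*\eta_t\|\nabla\mathcal L\|^2.$$
This proves the formula for $L_t-L_{t+1}$. That quantity lies in $[0,C\eta_*L_t]$, which completes the induction. The bound on $m_t$ follows from $\tilde g_p\le CL_t$.

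Feasibility of $\theta^{\rm ma}$ gives $\langle-\nabla\mathcal L,\theta^{\rm ma}\rangle\ge\|g\|_1\ge L_t/(1+CL_t)$. Hence
$$\|\theta_{t+1}-\theta_t\|\le(1+C\eta_*)\frac{L_t-L_{t+1}}{\|\nabla\mathcal L\|}\le(1+C\eta_*)\|\theta^{\rm ma}\|\Big(\frac1{L_t}+C\Big)(L_t-L_{t+1}).$$
Sum over the steps, using $(L_t-L_{t+1})/L_t\le\Lambda_{t+1}-\Lambda_t$. ∎

The next lemma reduces arbitrary margins to margins near $\delta^\circ$.

**Lemma B.2.** *For every $r>0$ there is an $r'>0$ with the following property. Suppose $\theta\in\mathcal S$ is feasible for (3) and*
$$\|K-I\|\le r',\qquad\|\theta\|\le(1+r')\|\theta^{\rm ma}(\delta)\|,\qquad\|b\|\le r'\|\theta\|.$$
*Then a positive multiple of $\delta$ is within distance $r$ of $\delta^\circ$.*

*Proof.* Otherwise take counterexamples with $r'\to0$, normalized so that $\|\delta\|=\|\delta^\circ\|$. Let $\gamma_i=\delta_{y_i}\Pi\mathbf e_{y_i}$. The predictor with zero bias and weights $\sum_{i,j}x_i(K^{-1})_{ij}\gamma_j^\top$ is feasible. Its squared norm is $\sum_i\|\gamma_i\|^2+o(1)$, so the coefficients $\beta_i$ of $\theta$ are bounded.

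Pass to a subsequence along which $\delta$ and $\beta$ converge, and use the same letters for the limits. Then $\delta\ge0$ and
$$\sum_i\beta_i=0,\qquad\beta_{i[y_i]}-\beta_{i[k]}\ge\delta_{y_i}\ \ (k\ne y_i),\qquad\sum_i\|\beta_i\|^2\le\sum_i\|\gamma_i\|^2.$$
The middle inequalities imply $\langle\beta_i,\gamma_i\rangle\ge\delta_{y_i}^2(c-1)/c=\|\gamma_i\|^2$. Together with the last inequality, this gives $\sum_i\|\beta_i-\gamma_i\|^2\le0$.

Hence $\Pi(N_y\delta_y)_y=\sum_i\gamma_i=0$. The normalization forces $\delta=\delta^\circ$, a contradiction. ∎

### B.2 Regular margins

For a regular pair, let $\phi_p=\log(a_p/\lambda_p)$. Every margin vector decomposes uniquely as
$$m=u\mathbf 1+\phi+\zeta,\qquad\langle\lambda,\zeta\rangle=0.$$
Then $\tilde g_p=e^{-u}\lambda_pe^{-\zeta_p}$. Define
$$f=\tilde g-e^{-u}\lambda,\qquad H=-\langle\zeta,f\rangle=\sum_p|\zeta_p||f_p|.$$
Whenever $L\le L_0$, we have
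$$\|f\|\le CL\|\zeta\|,\qquad\|f\|^2\le CLH,\qquad H\ge L\|\zeta\|\min\{1,\|\zeta\|\}/C.\tag{10}$$

To see this, let $p_0$ minimize $\zeta_p$. Since $\langle\lambda,\zeta\rangle=0$, we have $\zeta_{p_0}\le-\|\zeta\|/C$. Thus $e^{-u}\le C\tilde g_{p_0}\le CL$. The mean value theorem gives $|f_p|\le CL|\zeta_p|$ for all $p$, which proves the first two bounds.

The index $p_0$ also maximizes $\tilde g_p/\lambda_p$, so $\tilde g_{p_0}\ge L/C$. The third bound follows from $f_{p_0}=\tilde g_{p_0}(1-e^{\zeta_{p_0}})$.

**Lemma B.3.** *For a regular pair and any run, let $\hat\eta_t=\eta_tL_t$. Then*
$$\Lambda_{t+1}-\Lambda_t\asymp u_{t+1}-u_t\asymp\hat\eta_t,\qquad e^{\Lambda_t}-1\asymp\sum_{j<t}\eta_j,\qquad|u_t-\Lambda_t|\le C,$$
$$\|\zeta_t\|\le Ce^{-\kappa\Lambda_t},\qquad\|\zeta_{t+1}-\zeta_t\|\le C\hat\eta_te^{-\kappa\Lambda_t}.$$

*Proof.* Regularity and (8) give $\|\nabla\mathcal L\|\asymp L_t$. By Lemma B.1, $L_t-L_{t+1}\asymp\hat\eta_tL_t$. It follows that
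$$\Lambda_{t+1}-\Lambda_t\asymp\hat\eta_t,\qquad e^{\Lambda_{t+1}}-e^{\Lambda_t}\asymp\eta_t,\qquad\sum_t\hat\eta_tL_t\le C.\tag{11}$$
Since $A\lambda=\mathbf 1$, equation (9) gives $u_{t+1}-u_t=\eta_t\|\hat g\|_1/\|\lambda\|_1\asymp\hat\eta_t$.

Let $\mathcal P$ be the projection along $\mathbf 1$ onto $\lambda^\perp$. It is orthogonal in the inner product of $A^{-1}$, and $\mathcal PA\lambda=0$. Let $\varrho_t$ be any vector that differs from $\hat g-\tilde g$ by a multiple of $\lambda$. Then
$$\zeta_{t+1}=\mathcal P\big(\zeta_t+\eta_tA(f_t+\varrho_t)\big).\tag{12}$$
Put $V_t=\zeta_t^\top A^{-1}\zeta_t\asymp\|\zeta_t\|^2$ and expand the square. For small $\eta_*$, (10) gives $C\eta_t^2\|f_t\|^2\le\eta_tH_t$. Therefore
$$V_{t+1}\le V_t-\eta_tH_t+2\eta_t\|\zeta_t\|\|\varrho_t\|+C\eta_t^2\|\varrho_t\|^2.\tag{13}$$

Take $\varrho_t=\hat g-\tilde g$, whose norm is $O(L_t^2)$ by (8) and (9). Dropping the term $-\eta_tH_t$ gives
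$$1+V_{t+1}\le(1+V_t)(1+C\hat\eta_tL_t).$$
Since $V_0\le C$, (11) shows that $V_t$ is uniformly bounded. Hence $L_t\asymp e^{-u_t}$, that is, $|u_t-\Lambda_t|\le C$.

Boundedness and (10) now give $\eta_tH_t\ge\hat\eta_tV_t/C$. Applying Young's inequality in (13),
$$V_{t+1}\le(1-\hat\eta_t/C)V_t+C\hat\eta_tL_t^2.$$
For a small enough $\kappa\le1/2$, the first relation in (11) yields
$$e^{2\kappa\Lambda_{t+1}}V_{t+1}\le e^{2\kappa\Lambda_t}V_t+C\hat\eta_tL_t.$$
Summing gives the bound on $\zeta_t$. Finally, (10) and (12) give $\|\zeta_{t+1}-\zeta_t\|\le C\hat\eta_t(\|\zeta_t\|+L_t)$, which proves the last claim. ∎

Let $Jm$ denote the bias of $R(\Delta m)$. For regular pairs, $J$ is a bounded linear map. Since $\theta_t=R(\Delta m_t)$,
$$\theta_t=u_t\theta^{\rm ma}(\delta)+O(1),\qquad b_t=u_tb^{\rm ma}(\delta)+J\phi+J\zeta_t.\tag{14}$$

At $(\delta^\circ,I)$, Lemma A.1 gives
$$\phi_{(i,k)}=\log(\omega_{y_i}N_{y_i}^2)+\psi_{y_ik}+\log(c/N).$$
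For $q=\Delta\phi$, the sum $\sum_iq_i$ therefore equals $D$ plus a multiple of $\mathbf 1$. By (6), $J\phi=h/\bar N$ at this point. Since $J\phi$ is a smooth function of $(\delta,K)$, nearby pairs satisfy
$$J\phi=h/\bar N+O(\|\delta-\delta^\circ\|+\|K-I\|).\tag{15}$$

## C Proofs of the main results

We take $\Lambda_*\ge2$ large enough that $\Lambda_t/2\le u_t\le2\Lambda_t$ whenever $\Lambda_t\ge\Lambda_*$. Any upper bound on errors that contains $C/\Lambda_t$ is trivial for $\Lambda_t<\Lambda_*$. Errors are unchanged by positive scaling of a predictor.

### C.1 Finite-time approximation

**Proof of Theorem 3.1.** By (4), $\delta^\star=\delta^\circ+O(d^{-1/2})$, so Lemma B.3 applies. Divide (14) by $\Lambda_t$, and use (7), (15) and $|u_t-\Lambda_t|\le C$. This gives
$$\frac{W_t}{\Lambda_t}=W^\star+O\Big(\frac1{\Lambda_t}\Big),\qquad\frac{b_t}{\Lambda_t}=b^\star+\frac h{\bar N\Lambda_t}+O\Big(\frac1{\Lambda_t\sqrt d}+e^{-\kappa\Lambda_t}\Big).$$
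Now apply Lemma A.2(b). ∎

### C.2 Margin adjustment

**Proof of Theorem 4.1.** By (15), we can choose $r$ so that every $\delta$ within $r$ of $\delta^\circ$ gives, for large $d$, a regular pair with
$$\|J\phi\|\ge\|h\|/(2\bar N).\tag{16}$$
Take $r'$ from Lemma B.2.

By Lemma B.1, for small $\eta_*$ and large $\Lambda_*$, the predictor $\theta_t/(\Lambda_t-C)$ is feasible and has norm at most $(1+r')\|\theta^{\rm ma}(\delta)\|$. Since $b_t\perp\mathbf 1$, Lemma A.2(a) gives $\|b_t\|\le r'\|\theta_t\|$ for large $d$. Lemma B.2 therefore puts a multiple of $\delta$ within $r$ of $\delta^\circ$.

Replacing $(\delta,\eta_j)$ by $(\sigma\delta,\sigma^2\eta_j)$ multiplies every iterate by $\sigma$. It preserves the losses, the errors and the step size conditions. We may thus assume that $\delta$ itself is within $r$ of $\delta^\circ$.

By (14) and Lemma A.2(a), every nontrivial iterate $\theta_j$ with $j\ge t$ satisfies
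$$\Big\|b^{\rm ma}(\delta)+\frac{J\phi}{u_j}+\frac{J\zeta_j}{u_j}\Big\|\le\frac C{\sqrt d}.\tag{17}$$

(a) For every $j\ge t$, Lemma B.3 gives
$$\Big\|\frac{J\zeta_{j+1}}{u_{j+1}}-\frac{J\zeta_j}{u_j}\Big\|\le Cu_je^{-\kappa\Lambda_j}\Big(\frac1{u_j}-\frac1{u_{j+1}}\Big)\le\frac{\|J\phi\|}2\Big(\frac1{u_j}-\frac1{u_{j+1}}\Big).$$
The second inequality uses (16) and a large $\Lambda_*$. Sum over $t\le j<t'$ and subtract the two instances of (17). The term $b^{\rm ma}(\delta)$ cancels, leaving
$$\frac{\|J\phi\|}2\Big(\frac1{u_t}-\frac1{u_{t'}}\Big)\le\frac C{\sqrt d}.$$
Since $u_{t'}-u_t\asymp\Lambda_{t'}-\Lambda_t$ and $u_j\asymp\Lambda_j$, the stated inequality follows. If $\Lambda_{t'}\ge\Lambda_t+\log2$, its left side is at least $1/(C\Lambda_t^2)$. Hence $\Lambda_t\ge d^{1/4}/C$.

(b) Lemma A.2(a) or (7) gives $\|b^{\rm ma}(\delta)\|\le C/\sqrt d$. For large $\Lambda_*$ we have $\|J\zeta_t\|\le\|J\phi\|/2$. Then (16) and (17) give $u_t\ge\sqrt d/C$.

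The bounds on $t$ follow from (11). ∎

**Proof of Theorem 4.2.** Part (a) follows from $\theta_t/u_t=\theta^\star+O(1/\Lambda_t)$ and Lemma A.2(b).

In part (b), $\delta=\delta^\circ+O(1/\bar\Lambda+d^{-1/2})$, so the pair is regular. Linearity of $R$, together with (4) and (6), gives
$$W^{\rm ma}(\delta)=W^\star+O\Big(\frac1{\bar\Lambda}\Big),\qquad b^{\rm ma}(\delta)=b^\star-\frac h{\bar N\bar\Lambda}+O\Big(\frac1{\bar\Lambda\sqrt d}\Big).$$
For $\Lambda_t\ge\bar\Lambda$, both $|1/u_t-1/\Lambda_t|$ and $e^{-\kappa\Lambda_t}$ are $O(\bar\Lambda^{-2})$. By (14) and (15), $W_t/u_t=W^\star+O(1/\bar\Lambda)$ and
$$\frac{b_t}{u_t}=b^\star+\frac h{\bar N}\Big(\frac1{\Lambda_t}-\frac1{\bar\Lambda}\Big)+O\Big(\frac1{\bar\Lambda^2}+\frac1{\bar\Lambda\sqrt d}\Big).$$
Apply Lemma A.2(b). ∎

**Proof of Corollary 4.3.** For $t\le T_d$, (11) gives $\Lambda_t=o(\sqrt d)$. By Theorem 4.1(b), no such iterate with $\Lambda_t\ge\Lambda_*$ is nontrivial. The remaining iterates have $t\le t_0$, where $t_0$ is independent of $d$.

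For fixed $t$, the coefficients $\beta_i$ and the bias $b_t$ are continuous in $(\delta,K)$. On (1), $W_t$ thus stays bounded, and $b_t$ converges to its value $\bar b_t(\eta)$ at $(\delta^\circ,I)$. This value is a real analytic function of $\eta\in\mathbb R$, with
$$\bar b_t'(0)=\frac t{\rho N}\Pi(N_y^2)_y\ne0.$$
Outside a countable set of step sizes, $\bar b_t(\eta)\ne0$ for all $t\ge1$. Lemma A.2(a) then rules out $1\le t\le t_0$ for large $d$. Since $\epsilon$ was arbitrary, the claim follows. ∎

**Proof of Proposition 4.4.** Let $\theta$ be the minimizer, with loss $L\le L_0$ and $\Lambda=\log(L_0/L)$. Comparison with $\log(1/\nu)\theta^\star$ gives $L\le C\nu\log^2(1/\nu)$. Thus $\Lambda$ exceeds any given constant when $\nu$ is small enough.

Stationarity gives $\theta\in\mathcal S$ and $g=\nu A^{-1}m$. By (8), $\|g\|\le L$ and $m_p\ge\Lambda-C$, so $\nu\le CL/\Lambda$. Since $\zeta^\top A^{-1}\mathbf 1=0$,
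$$-H+O(L^2\|\zeta\|)=\langle\zeta,g\rangle=\nu\,\zeta^\top A^{-1}(\phi+\zeta)\ge-C\nu\|\zeta\|.$$
By (10), $\min\{1,\|\zeta\|\}\le C(\nu/L+L)\le C/\Lambda$. Hence $\zeta$ is small and $|u-\Lambda|\le C$.

The decomposition (14) and the proof of Theorem 4.1(b) now apply to $\theta$. If $\theta$ is nontrivial, then $\Lambda\ge\sqrt d/C$, so $\nu\le Ce^{-\sqrt d/C}$. Enlarging the constant in the statement completes the proof. ∎

### C.3 Logit adjustment

**Proof of Theorem 4.5.** The pair $(\mathbf 1,K)$ is regular, so Lemma B.3 applies.

(a) By Lemmas A.1 and B.3, there is a scalar $u'=\Lambda_t+O(1)$ such that
$$m_{t[(i,k)]}=u'-\log(N_k+\rho/c)+O(d^{-1/2})+O(e^{-\kappa\Lambda_t}).$$
Exactly $N-N_k$ examples have a constraint against class $k$. With $\varphi(x)=(N-x)\log(x+\rho/c)$, equation (6) therefore gives
$$\bar Nb_t=\Pi\big(u'N_k+\varphi(N_k)\big)_k+O(\Lambda_t/\sqrt d)+O(e^{-\kappa\Lambda_t}).$$
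The last implied constant does not depend on $\epsilon$.

If the adjusted predictor is nontrivial, Lemma A.2(a) gives $\|\Pi(b_t-\tau\iota^*)\|\le C\Lambda_t/\sqrt d$. By (4), $\|\Pi\iota^*\|\ge1/C$, so $|\tau|\le C\Lambda_t$. Using (4) again,
$$\mathrm{dist}\big((\varphi(N_k))_k,\ \mathrm{span}\{\mathbf 1,(N_k)_k\}\big)\le O(\Lambda_t/\sqrt d)+O(e^{-\kappa\Lambda_t}).$$
On $[0,N]$ we have
$$\varphi''(x)=-\frac2{x+\rho/c}-\frac{N-x}{(x+\rho/c)^2}<0.$$
A strictly concave function cannot agree with an affine function at three distinct points, so the distance above is a positive constant. For large $\Lambda_*$, this forces $\Lambda_t\ge\sqrt d/C$. The same argument applies to $(N_y)_y$.

(b) By (14), $(W_t,b_t-\Lambda_t\iota^*)/\Lambda_t=\theta^{\rm la}+O(1/\Lambda_t)$. Apply Lemma A.2(b). ∎

### C.4 Class weights and logit offsets

**Proof of Theorem 4.6.** By (11), $\Lambda_t=\log(1+t)+O(1)$.

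(a) Theorem 4.2(a) gives the upper bound. Every iterate from time $T$ on is nontrivial, and $\Lambda_t\ge\Lambda_*$ from some constant time $t_0$ on. Applying Theorem 4.1(b) at time $\max\{T,t_0\}$ gives the lower bound.

(b) When $h=0$, Theorem 3.1 bounds the difference in errors by $\epsilon$ once $\Lambda_t\ge C\log d$.

(c) Here $\phi=\log(c/N)\mathbf 1+O(d^{-1/2})$, by Lemma A.1 and the smoothness of $\lambda$. Since $m_0=0$, we have $\zeta_0=-\mathcal P\phi$, so $V_0\le C/d$. We show that this bound persists.

Put $u_t'=u_t+\log(c/N)$ and $\bar Z=(c-1)e^{-u_t'}\asymp L_t$. Let $\chi_t=\|\zeta_t\|+d^{-1/2}$, which is bounded by Lemma B.3. Since $\psi=0$,
$$Z_i=\bar Z(1+O(\chi_t)),\qquad\tilde g_p=e^{-u_t}\lambda_p(1+O(\chi_t)).$$
Using $g_p-\tilde g_p=-\tilde g_pZ_i/(1+Z_i)$, we obtain
$$g-\tilde g=-\frac{\bar Z}{1+\bar Z}\,e^{-u_t}\lambda+O(L_t^2\chi_t).$$
The leading term is a multiple of $\lambda$, so (13) applies with $\|\varrho_t\|\le CL_t^2\chi_t$. This gives
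$$V_{t+1}+\frac1d\le(1+C\hat\eta_tL_t)\Big(V_t+\frac1d\Big).$$
By (11), $V_t\le C/d$ for all $t$.

Thus $m_t=u_t'\mathbf 1+O(d^{-1/2})$, and so $\theta_t=u_t'\theta^\star+O(d^{-1/2})$. Since $u_t'=\Lambda_t+O(1)$, Lemma A.2(b) bounds the difference in errors by $C/\Lambda_t$. ∎
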